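# Order conditions for comparative plausibility in neighbourhood models: axiom systems, hypersequent calculi and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalmonte and Girlando axiomatised fifteen logics of comparative plausibility over neighbourhood models and gave cut-free calculi for seven of them. We consider all fifteen logics, each extended with an arbitrary set of positive universal conditions on the inclusion order of neighbourhoods. For each of the resulting continuum many logics we give a strongly complete axiom system and a terminating cut-free hypersequent calculus, from which finite countermodels can be extracted. Over the minimal logic we prove a converse: apart from a degenerate case, these are exactly the logics captured by sound analytic structural rules on blocks. For finite sets of conditions we show that the logic is coNP-, PSpace- or ExpTime-complete, according to an explicit criterion. In particular, we obtain calculi for the logics with uniformity and the complexity of all fifteen original logics.

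## 1 Introduction

Lewis [12] interprets the comparative plausibility formula $A\preccurlyeq B$ over systems of spheres: it holds when every sphere containing a $B$-world contains an $A$-world. Spheres form a chain under inclusion. Dalmonte and Girlando [4] keep the truth condition but allow arbitrary families of neighbourhoods. They prove completeness for fifteen such logics, called CPN logics, and provide cut-free sequent and hypersequent calculi for seven of them. They leave calculi for uniformity, and the complexity of the logics, to future work.

Many conditions lie between nesting and no constraint at all. An agent who ranks worlds by $k$ independent criteria has a union of $k$ systems of spheres. An agent with at most $k$ sources of information has at most $k$ neighbourhoods. Like nesting, these are *positive universal* conditions on inclusion. This paper treats all such conditions at once.

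The closest earlier work, besides [4], concerns the nested case. Olivetti and Pozzato [13] introduced sequents with blocks, together with a communication rule expressing nesting. Girlando et al. extended these calculi to further logics of Lewis [6], including those with uniformity and reflexivity [7]. Labelled calculi exist for preferential conditional logics [8], and Friedman and Halpern [5] determined the complexity of the preferential and Lewis families. Without nesting, however, the conditional and $\preccurlyeq$ are not interdefinable [4]. The minimal CPN logic translates into instantial neighbourhood logic, which is in PSpace [1]. The aim of turning a whole class of axioms or frame conditions into rules comes from Ciabattoni, Galatos and Terui [3] and Lahav [11], who work with other languages.

We represent order conditions by finite directed graphs, called patterns (Sec. 2), and associate an axiom with each pattern (Sec. 3). Our main result is Theorem 4.6. For *each of the fifteen* CPN logics and *every set* of patterns, it gives strong completeness, finite models and a cut-free calculus with invertible rules (Sec. 4). The empty set of patterns already covers the eight logics left without a calculus in [4]. The new ingredient is a generalised communication rule, which acts on components of the hypersequent as well as on blocks.

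We then show that patterns exhaust what structural rules on blocks can do over the minimal logic. An extension that does not prove $\bot\preccurlyeq\top$ is captured by sound rules of this kind if and only if it is axiomatised by patterns (Sec. 5). Finally, we classify the complexity of all the logics given by finitely many patterns (Sec. 6).

## 2 Neighbourhood semantics

Formulas are given by $A::=p\mid\bot\mid A\to A\mid A\preccurlyeq A$. The other Boolean connectives are abbreviations, with $\top=\bot\to\bot$, $\bigvee\emptyset=\bot$ and $\bigwedge\emptyset=\top$. We put $\Box A=\bot\preccurlyeq\neg A$.

**Definition 2.1.** A *model* is a triple $\mathcal M=\langle W,N,V\rangle$, where $W\neq\emptyset$, $V$ is a valuation, and each $N(w)$ is a family of non-empty subsets of $W$. A set of worlds *meets* $A$ if one of its members forces $A$, and *misses* $A$ otherwise. The Boolean connectives are classical, and
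$$w\Vdash A\preccurlyeq B\quad\text{iff}\quad\text{every }\alpha\in N(w)\text{ that meets }B\text{ meets }A.$$

Let $O(w)=\bigcup N(w)$. Then $w\Vdash\Box A$ iff $A$ holds throughout $O(w)$. The conditions considered in [4] require the following of every world $w$.

| Condition | Requirement |
|---|---|
| $\mathsf N$ (normality) | $N(w)\ne\emptyset$ |
| $\mathsf T$ (total reflexivity) | $w\in O(w)$ |
| $\mathsf W$ (weak centering) | $N(w)\ne\emptyset$, and $w\in\alpha$ for all $\alpha\in N(w)$ |
| $\mathsf C$ (centering) | $\{w\}\in N(w)$, and $w\in\alpha$ for all $\alpha\in N(w)$ |
| $\mathsf U$ (uniformity) | $O(v)=O(w)$ for all $v\in O(w)$ |
| $\mathsf A$ (absoluteness) | $N(v)=N(w)$ for all $v\in O(w)$ |

A *base* $\mathsf B$ consists of at most one of $\mathsf{N,T,W,C}$ and at most one of $\mathsf{U,A}$, so there are fifteen bases. We say that $\mathsf B$ *has* its own conditions and all those that follow by $\mathsf C\Rightarrow\mathsf W\Rightarrow\mathsf T\Rightarrow\mathsf N$ and $\mathsf A\Rightarrow\mathsf U$.

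A $\mathsf B$-model is a model satisfying these conditions. It is *tight* if all the $O(w)$ equal one set $O$ when $\mathsf B$ has $\mathsf U$, and all the $N(w)$ coincide when $\mathsf B$ has $\mathsf A$. The submodel generated by a world, obtained by closing under $v\mapsto O(v)$, is tight and preserves forcing and neighbourhoods. In a tight model, $\mathsf T$ and $\mathsf U$ together give $O=W$, while $\mathsf C$ and $\mathsf A$ together give $|W|=1$.

**Definition 2.2.** A *pattern* is a directed graph $g=(\{1,\dots,k\},E)$ with $E\ne\emptyset$. A poset *satisfies* $g$ if for all elements $x_1,\dots,x_k$, not necessarily distinct, there is $(i,j)\in E$ with $x_i\le x_j$. For a set $X$ of patterns, a $(\mathsf B+X)$-*model* is a $\mathsf B$-model in which every poset $(N(w),\subseteq)$ satisfies all members of $X$.

By conjunctive normal form, every universal sentence whose matrix is built from atoms $x\le y$ by $\wedge$ and $\vee$ amounts to finitely many patterns. For example:

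- The graph $\mathit{nest}$ with edges $(1,2),(2,1)$ expresses nesting.
- The loop-free complete graph on $k+1$ vertices says that $N(w)$ has width at most $k$. By Dilworth's theorem, this means that $N(w)$ is a union of $k$ chains.
- The graph $\mathit{size}_k$ on $k+1$ vertices, with edges $(i,j)$ for $i>j$, says that $|N(w)|\le k$.

For a finite poset $P$ with at least two elements, let $g_P$ be the pattern with vertex set $P$ and an edge $(x,y)$ whenever $x\not\le y$.

**Lemma 2.3.** (a) Satisfaction of a pattern passes to subposets and to images under monotone surjections.

(b) A poset $Q$ violates $g_P$ iff there is $f:P\to Q$ such that $f(x)\le f(y)$ implies $x\le y$. Such an $f$ is injective, and $P$ is a monotone image of the subposet $f(P)$.

*Proof.* For images in (a), apply the pattern to preimages of the given elements. The rest is immediate from the definitions. ∎

**Lemma 2.4 (Compactness).** If every finite subset of a set of formulas is satisfiable in a $(\mathsf B+X)$-model, then so is the whole set.

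*Proof.* View models as two-sorted structures of worlds and neighbourhoods, with relations for $\alpha\in N(w)$ and $v\in\alpha$. Forcing, inclusion and all the conditions above are first-order expressible. Apply first-order compactness, and replace each element of the second sort by its set of members. ∎

## 3 Axiom systems

The minimal logic $\mathsf N_\preccurlyeq$, which belongs to the empty base, extends classical propositional logic by the rule $\mathsf{cpr}$, from $A\to B$ infer $B\preccurlyeq A$, and by the axioms
$$\mathsf{tr}:\ (A\preccurlyeq B)\wedge(B\preccurlyeq C)\to(A\preccurlyeq C),\qquad \mathsf{or}:\ (A\preccurlyeq B)\wedge(A\preccurlyeq C)\to(A\preccurlyeq B\vee C).$$
The logic of a base, also written $\mathsf B$, adds the axioms for its conditions:

- for $\mathsf N$: $\neg(\bot\preccurlyeq\top)$;
- for $\mathsf T$: $(\bot\preccurlyeq A)\to\neg A$;
- for $\mathsf W$: the axiom for $\mathsf T$, and $A\to(A\preccurlyeq\top)$;
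- for $\mathsf C$: the axioms for $\mathsf W$, and $(A\preccurlyeq\top)\to A$;
- for $\mathsf A$: $D\to(\bot\preccurlyeq\neg D)$ and $\neg D\to(\bot\preccurlyeq D)$, where $D$ has the form $A\preccurlyeq B$;
- for $\mathsf U$: the same two schemes, where $D$ has the form $\bot\preccurlyeq B$.

**Theorem 3.1 ([4, Sec. 3]).** For every base $\mathsf B$, a formula is a theorem of $\mathsf B$ iff it is valid in all $\mathsf B$-models.

**Definition 3.2.** The logic $\mathsf B+X$ extends $\mathsf B$, for each $g=(\{1,\dots,k\},E)$ in $X$, by the scheme
$$\mathsf{ax}_g:\qquad\bigwedge_{(i,j)\in E}(P_i\vee P_j\preccurlyeq Q_i)\ \to\ \bigvee_{i\le k}(P_i\preccurlyeq Q_i).$$

**Theorem 3.3 (Soundness).** Every theorem of $\mathsf B+X$ is valid in all $(\mathsf B+X)$-models.

*Proof.* The rules preserve validity in a model, so only $\mathsf{ax}_g$ needs checking. Suppose its consequent fails at $w$. For each $i$, choose $\alpha_i\in N(w)$ meeting $Q_i$ and missing $P_i$. Some edge $(i,j)$ has $\alpha_i\subseteq\alpha_j$. Then $\alpha_i$ misses $P_i\vee P_j$, so the antecedent fails. ∎

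Lewis' logics are obtained from the CPN logics by adding $(A\preccurlyeq B)\vee(B\preccurlyeq A)$ [4]. They are the logics $\mathsf B+\{\mathit{nest}\}$. Indeed, that axiom follows from $\mathsf{ax}_{\mathit{nest}}$ with $P_1=Q_2=A$ and $P_2=Q_1=B$. Conversely, $P_i\preccurlyeq P_j$ and $P_i\vee P_j\preccurlyeq Q_i$ yield $P_i\preccurlyeq Q_i$ in $\mathsf N_\preccurlyeq$.

Completeness will be proved together with that of the calculi.

## 4 Hypersequent calculi

Throughout this section, $\mathsf L=\mathsf B+X$ for an arbitrary base $\mathsf B$ and an arbitrary set $X$ of patterns.

**Definition 4.1.** A *block* $[\Sigma\triangleleft A]$ consists of a finite set $\Sigma$ of formulas and a formula $A$. It is read as $\bigvee\Sigma\preccurlyeq A$. A *component* $n$ is a sequent $\Gamma_n\Rightarrow\Delta_n$, where $\Gamma_n$ is a finite set of formulas and $\Delta_n$ is a finite set of formulas and blocks. It is read as $\iota(n)=\bigwedge\Gamma_n\to\bigvee\Delta_n$.

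A *hypersequent* is a finite non-empty multiset of components, some of which are *marked*. If $\mathsf B$ has $\mathsf T$, all components are marked. A component $m$ is *visible from* $n$ if $\mathsf B$ has $\mathsf T$ and $m=n$, or if $\mathsf B$ has $\mathsf U$ and $m$ is marked.

A *refutation* of a hypersequent in a tight $\mathsf B$-model is a map $f$ from its components to worlds such that $f(n)\not\Vdash\iota(n)$ for all $n$ and, if $\mathsf B$ has $\mathsf U$, $f(n)\in O$ for all marked $n$.

If $m$ is visible from $n$, then $m$ is marked, and $f(m)\in O(f(n))$ for every refutation $f$. Marks separate the worlds in $O$ from a root that may lie outside it, as in the grafted hypersequents of Kuznets and Lellmann [9].

We now define the calculus $\mathsf{H.L}$. A hypersequent is *initial* if for some $n$ we have $\bot\in\Gamma_n$ or $p\in\Gamma_n\cap\Delta_n$. The rules are cumulative, so we specify each premiss by how it is obtained from the conclusion. Additions go to component $n$ unless stated otherwise, and blocks go to the succedent. To *fuse* two components is to replace them by their union. Fusing a component with itself changes nothing.

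| Rule | Present if $\mathsf B$ has | The conclusion contains | Premisses |
|---|---|---|---|
| $\to_L$ | | $A\to B\in\Gamma_n$ | (1) add $A$ to $\Delta_n$; (2) add $B$ to $\Gamma_n$ |
| $\to_R$ | | $A\to B\in\Delta_n$ | add $A$ to $\Gamma_n$ and $B$ to $\Delta_n$ |
| $\preccurlyeq_L$ | | $A\preccurlyeq B\in\Gamma_n$, $[\Sigma\triangleleft C]\in\Delta_n$ | (1) add $[\Sigma,B\triangleleft C]$; (2) add $[\Sigma\triangleleft A]$ |
| $\preccurlyeq_R$ | | $A\preccurlyeq B\in\Delta_n$ | add $[A\triangleleft B]$ |
| $\mathsf{jp}$ | | $[\Sigma\triangleleft A]\in\Delta_n$ | add a new marked component $A\Rightarrow\Sigma$ |
| $\mathsf{nor}$ | $\mathsf N$ | a component $n$ | add $[\emptyset\triangleleft\top]$ |
| $\mathsf{vis}$ | $\mathsf T$ or $\mathsf U$ | $A\preccurlyeq B\in\Gamma_n$, $m$ visible from $n$ | (1) add $B$ to $\Delta_m$; (2) add $[\emptyset\triangleleft A]$ |
| $\mathsf{wc}$ | $\mathsf W$ | $[\Sigma\triangleleft A]\in\Delta_n$ | add $\Sigma$ to $\Delta_n$ |
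| $\mathsf{cen}$ | $\mathsf C$ | $A\preccurlyeq B\in\Gamma_n$ | (1) add $B$ to $\Delta_n$; (2) add $A$ to $\Gamma_n$ |
| $\mathsf{abs}$ | $\mathsf A$ | a block in $\Delta_n$, a component $m$ | add the block to $\Delta_m$ |
| $\mathsf{fus}$ | $\mathsf C$ and $\mathsf A$ | components $m,n$ | fuse $m$ and $n$ |

The first five rules, and $\mathsf{nor}$, $\mathsf{wc}$ and $\mathsf{cen}$, are those of [4] in set notation. The rule $\mathsf{vis}$ generalises their rule for total reflexivity.

For each $g=(\{1,\dots,k\},E)\in X$ there is one further rule, $\mathsf{com}_g$. To apply it at $n$, assign to every vertex an *item*, with repetitions allowed. An item is

- a block in $\Delta_n$, or
- a component visible from $n$, or
- the symbol $\circ$, if $\mathsf B$ has $\mathsf C$.

No edge may end at a component or start at $\circ$. The rule has one premiss for each edge $(i,j)$:

| Item at $i$ | Item at $j$ | Premiss |
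|---|---|---|
| $[\Sigma\triangleleft A]$ | $[\Pi\triangleleft B]$ | add $[\Sigma,\Pi\triangleleft A]$ to $\Delta_n$ |
| $[\Sigma\triangleleft A]$ | $\circ$ | add $A$ to $\Gamma_n$ |
| component $m$ | $[\Pi\triangleleft B]$ | add $\Pi$ to $\Delta_m$ |
| component $m$ | $\circ$ | fuse $m$ and $n$ |

Each item stands for a neighbourhood. A block stands for one that falsifies it, a component for one that contains its world, and $\circ$ for the singleton of the current world. Each premiss records a consequence of one inclusion.

**Example 4.2.** With $\mathsf T$ and at most two neighbourhoods, the sequent $p,q\Rightarrow p\preccurlyeq q,\ q\preccurlyeq p$ is valid. To derive it, apply $\preccurlyeq_R$ twice. Then apply $\mathsf{com}_{\mathit{size}_2}$, assigning $[p\triangleleft q]$ to vertex 1, $[q\triangleleft p]$ to vertex 2, and the component itself to vertex 3. The edges $(3,1)$ and $(3,2)$ add $p$ and $q$, respectively, to the succedent, giving initial hypersequents. The edge $(2,1)$ adds $[q,p\triangleleft p]$, and $\mathsf{jp}$ closes that branch.

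We prove soundness assuming only the axioms $\mathsf{ax}_g$, and not the order conditions. This stronger form will give completeness of the axiom systems.

**Theorem 4.3 (Soundness).** Let $\mathcal M$ be a tight $\mathsf B$-model in which all instances of $\mathsf{ax}_g$, for $g\in X$, are valid. Then no hypersequent derivable in $\mathsf{H.L}$ has a refutation in $\mathcal M$.

*Proof.* Initial hypersequents have no refutation. Let $f$ refute the conclusion of a rule, and put $w=f(n)$. We show that some premiss has a refutation. This is immediate for $\to_L$, $\to_R$ and $\preccurlyeq_R$.

($\preccurlyeq_L$) Some $\alpha\in N(w)$ meets $C$ and misses $\bigvee\Sigma$. If it misses $B$, then $f$ refutes the first premiss. Otherwise it meets $A$, and $f$ refutes the second.

($\mathsf{jp}$) Send the new component to an $A$-world in a neighbourhood of $w$ that misses $\bigvee\Sigma$.

($\mathsf{vis}$) If $f(m)\not\Vdash B$, the first premiss is refuted. Otherwise some $\alpha\in N(w)$ meets $B$, hence $A$, and the second is refuted.

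($\mathsf{nor},\mathsf{wc},\mathsf{cen},\mathsf{abs},\mathsf{fus}$) Use, respectively, that $N(w)\neq\emptyset$, that $w$ lies in all its neighbourhoods, that $\{w\}\in N(w)$, that $N(f(m))=N(w)$, and that $|W|=1$.

($\mathsf{com}_g$) Suppose that no premiss has a refutation in $\mathcal M$. For each vertex $i$ we define $P_i,Q_i$ with $w\not\Vdash P_i\preccurlyeq Q_i$.

- If $i$ carries $[\Sigma\triangleleft A]$, put $P_i=\bigvee\Sigma$ and $Q_i=A$.
- If $i$ carries a component $m$, put $P_i=\bot$. Let $Q_i$ have one conjunct for each edge $(i,j)$, namely $P_j$ if $j$ carries a block, and $\iota(n)$ if $j$ carries $\circ$. If a conjunct failed at $f(m)$, the premiss for that edge would have a refutation; in the second case, send the fused component to $f(m)$. So $f(m)\Vdash Q_i$. As $f(m)\in O(w)$, we get $w\not\Vdash\bot\preccurlyeq Q_i$.
- If $j$ carries $\circ$, put $P_j=\bigvee_{(i,j)\in E}Q_i$ and $Q_j=\top$. Each of these $Q_i$ fails at $w$. If $i$ carries a block, this is because $f$ does not refute the premiss for $(i,j)$. If $i$ carries a component, it is because $Q_i$ implies $\iota(n)$. So $\{w\}$ witnesses $w\not\Vdash P_j\preccurlyeq\top$.

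Moreover, $w\Vdash P_i\vee P_j\preccurlyeq Q_i$ for every edge $(i,j)$. For an edge between blocks, this holds because $f$ does not refute its premiss. For every other edge, $Q_i\to P_j$ is a tautology. Hence an instance of $\mathsf{ax}_g$ fails at $w$, a contradiction. ∎

Call a rule instance *redundant* if one of its premisses equals its conclusion. An instance of $\mathsf{jp}$ on $[\Sigma\triangleleft A]$ is redundant if some marked $m$ already has $A\in\Gamma_m$ and $\Sigma\subseteq\Delta_m$. A hypersequent is *saturated* if it is not initial and all rule instances with that conclusion are redundant. Proof search applies non-redundant instances backwards to non-initial hypersequents, in any order.

**Proposition 4.4 (Termination).** Every proof search tree is finite. Suppose the root is $\Rightarrow A$, and let $s$ be the number of distinct subformulas of $A$ and $\top$. Then every hypersequent in the tree has at most $1+s2^s$ components.

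*Proof.* Only subformulas of the root and of $\top$ occur. If there are $s$ of them, there are at most $s2^s$ blocks. Once $\mathsf{jp}$ has been applied to a block, it stays redundant for that block along the branch, even after fusions. So at most $s2^s$ components are created on a branch, and only finitely many fusions occur. Every other step enlarges a component, and components have bounded size. Thus all branches are finite, and König's lemma applies. ∎

The next construction adapts the sets $\Sigma^\Delta$ of [4]. To respect the order conditions, we use only maximal blocks, and we add a largest neighbourhood only when it is needed.

**Proposition 4.5 (Countermodel construction).** Every saturated hypersequent is refuted by the identity map in a tight $\mathsf L$-model whose worlds are its components.

*Proof.* Let $W$ be the set of components and let $V(p)=\{n\mid p\in\Gamma_n\}$. Put
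$$\Sigma^\Delta=\{m\in W\mid m\text{ is marked and }\Sigma\subseteq\Delta_m\}.$$
Call $[\Sigma\triangleleft A]\in\Delta_n$ *maximal* if there is no $[\Sigma'\triangleleft A]\in\Delta_n$ with $\Sigma\subsetneq\Sigma'$. If $\mathsf B$ does not have $\mathsf C$, let
$$N_0(n)=\{\Sigma^\Delta\mid[\Sigma\triangleleft A]\text{ is maximal in }\Delta_n\}.$$
If $\mathsf B$ has $\mathsf C$, let
$$N_0(n)=\{\{n\}\}\cup\{\Sigma^\Delta\mid[\Sigma\triangleleft A]\text{ is maximal in }\Delta_n,\ A\notin\Gamma_n\}.$$
Let $\tau_n$ consist of the members of $\bigcup N_0(n)$ and the components visible from $n$. Put $N(n)=N_0(n)$ if $\tau_n=\bigcup N_0(n)$, and $N(n)=N_0(n)\cup\{\tau_n\}$ otherwise. All neighbourhoods are non-empty, by saturation under $\mathsf{jp}$.

*Claim 1. If $[\Sigma\triangleleft A]\in\Delta_n$, there is $\alpha\in N_0(n)$ such that $\Sigma\subseteq\Delta_m$ for all $m\in\alpha$, and $A\in\Gamma_m$ for some $m\in\alpha$.*

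If $\mathsf B$ has $\mathsf C$ and $A\in\Gamma_n$, take $\{n\}$ and use $\mathsf{wc}$. Otherwise extend the block to a maximal block $[\Pi\triangleleft A]$, take $\Pi^\Delta$, and use $\mathsf{jp}$.

*Claim 2. If $A\preccurlyeq B\in\Gamma_n$ and $\alpha\in N(n)$, then $B\in\Delta_m$ for all $m\in\alpha$, or $A\in\Gamma_m$ for some $m\in\alpha$.*

Let $\alpha=\Sigma^\Delta$ with $[\Sigma\triangleleft C]$ maximal. By $\preccurlyeq_L$, the succedent $\Delta_n$ contains $[\Sigma,B\triangleleft C]$ or $[\Sigma\triangleleft A]$. In the first case $B\in\Sigma$, by maximality. In the second, $\mathsf{jp}$ gives $m\in\Sigma^\Delta$ with $A\in\Gamma_m$. For the neighbourhood $\{n\}$ added under $\mathsf C$, use $\mathsf{cen}$.

Finally, let $\alpha=\tau_n$, and suppose $B\notin\Delta_m$ for some $m\in\tau_n$. If $m\in\bigcup N_0(n)$, the previous cases give the required member of $\tau_n$. Otherwise $m$ is visible from $n$. Then $[\emptyset\triangleleft A]\in\Delta_n$ by $\mathsf{vis}$, and Claim 1 applies.

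By induction on formulas, the members of $\Gamma_n$ are true at $n$ and the formulas in $\Delta_n$ are false at $n$. The propositional cases are standard. For $\preccurlyeq$, use Claim 2 on the left, and $\preccurlyeq_R$ with Claim 1 on the right. By Claim 1, the blocks in $\Delta_n$ are then false at $n$ as well.

*The conditions of $\mathsf B$.* Condition $\mathsf N$ follows from $\mathsf{nor}$ and Claim 1. We always have $O(n)=\tau_n$. Under $\mathsf T$ this set contains $n$. Under $\mathsf U$ it is exactly the set of marked components, as tightness and the definition of refutation require. Under $\mathsf W$, the component $n$ is marked, so it lies in every member of $N_0(n)$ by $\mathsf{wc}$, and it lies in $\tau_n$. Condition $\mathsf C$ then holds by construction.

Under $\mathsf A$ without $\mathsf C$, all components have the same blocks, by $\mathsf{abs}$, and the same visible components. So $N$ is constant. Under $\mathsf A$ and $\mathsf C$ there is only one component, by $\mathsf{fus}$.

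*The patterns.* Suppose that $\alpha_1,\dots,\alpha_k\in N(n)$ violate $g\in X$, so that $\alpha_i\not\subseteq\alpha_j$ for every edge $(i,j)$. Assign items to the vertices as follows.

- If $\alpha_i\notin N_0(n)$, then $\alpha_i=\tau_n$. Assign a visible component $m\notin\bigcup N_0(n)$.
- If $\mathsf B$ has $\mathsf C$ and $\alpha_i=\{n\}$, assign $\circ$.
- Otherwise, assign a maximal block $[\Sigma_i\triangleleft A_i]$ with $\alpha_i=\Sigma_i^\Delta$, where $A_i\notin\Gamma_n$ if $\mathsf B$ has $\mathsf C$.

No edge ends at a component, since $\tau_n$ includes every neighbourhood of $n$. No edge starts at $\circ$, since under $\mathsf C$ every neighbourhood of $n$ contains $n$. So we have an instance of $\mathsf{com}_g$. By saturation, the premiss for some edge $(i,j)$ equals the conclusion. Each of the four cases is impossible:

- *Block to block.* Maximality gives $\Sigma_j\subseteq\Sigma_i$, so $\alpha_i\subseteq\alpha_j$.
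- *Block to $\circ$.* Then $A_i\in\Gamma_n$.
- *Component to block.* Then $\Sigma_j\subseteq\Delta_m$. As $m$ is marked, $m\in\alpha_j\subseteq\bigcup N_0(n)$.
- *Component to $\circ$.* Then $m=n\in\bigcup N_0(n)$. ∎

**Theorem 4.6 (Completeness).** Let $\mathsf L=\mathsf B+X$, where $\mathsf B$ is any base and $X$ is any set of patterns. For every formula $A$, with $s$ as in Proposition 4.4, the following are equivalent:

1. $A$ is a theorem of $\mathsf L$.
2. $A$ is valid in all $\mathsf L$-models.
3. $A$ is valid in all $\mathsf L$-models with at most $1+s2^s$ worlds.
4. $\Rightarrow A$ is derivable in $\mathsf{H.L}$.

Moreover, every $\mathsf L$-consistent set is satisfiable in an $\mathsf L$-model. All rules of $\mathsf{H.L}$ are invertible, and weakening and cut are admissible. Here cut is the rule whose two premisses add an arbitrary formula to $\Delta_n$ and to $\Gamma_n$, respectively.

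*Proof.* (1)⇒(2) is Theorem 3.3, and (2)⇒(3) is trivial.

(3)⇒(4). A refutation of a premiss induces a refutation of the conclusion, because each component of the conclusion is included in a component of the premiss with the same marking. If a hypersequent is underivable, proof search reaches a saturated leaf. So by Propositions 4.4 and 4.5 the hypersequent has a refutation in a tight $\mathsf L$-model. For $\Rightarrow A$, this model has at most $1+s2^s$ worlds.

(4)⇒(1). Suppose $A$ is not a theorem of $\mathsf L$, and let
$$\Phi=\{\neg A\}\cup\{\Box^rD\mid r\ge0,\ D\text{ is an instance of }\mathsf{ax}_g\text{ for some }g\in X\}.$$
Each $\Box^rD$ is a theorem of $\mathsf L$, by $\mathsf{cpr}$. So $\Phi$ is $\mathsf L$-consistent, and hence $\mathsf B$-consistent. By Theorem 3.1 and Lemma 2.4, it holds at a world of a $\mathsf B$-model. The submodel generated by that world is tight, validates every such $D$, and refutes $\Rightarrow A$. By Theorem 4.3, $\Rightarrow A$ is underivable.

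The claim about consistent sets follows from (2)⇒(1) and Lemma 2.4. Finally, by Theorems 3.3 and 4.3 and the argument for (3)⇒(4), a hypersequent is derivable iff it has no refutation in a tight $\mathsf L$-model. This property is preserved by weakening, by cut, and by passing from a conclusion to a premiss. ∎

**Proposition 4.7.** If $\mathsf B$ does not have $\mathsf A$, there are $2^{\aleph_0}$ logics $\mathsf B+X$ between $\mathsf B$ and Lewis' logic $\mathsf B+\{\mathit{nest}\}$.

*Proof.* We use the familiar antichain of double-ended forks. For $r\ge1$, let $P_r$ consist of the real intervals $[3i,3i+3]$ for $0\le i\le r$, and the one-point intervals at $1,2,3r+1,3r+2$. Put $x<y$ if $x$ lies entirely to the left of $y$ and is disjoint from it. The incomparability graph of $P_r$ is a path with $r$ edges, with two further leaves attached at each end. None of these trees is a subgraph of another, since the two vertices of degree three must keep their distance.

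Write $g_r$ for $g_{P_r}$. By Lemma 2.3(b), all chains satisfy $g_r$. So $\mathsf B+\{\mathit{nest}\}$ proves $\mathsf{ax}_{g_r}$, by Theorem 4.6.

Let $W$ be $P_r$ with a new least element $0$. Put $N(0)=\{{\downarrow}x\mid x\in W\}$, and $N(w)=\{\{w\},W\}$ for $w\ne0$. This frame satisfies $\mathsf C$ and $\mathsf U$. It satisfies $g_{r'}$ for all $r'\ne r$, since a map as in Lemma 2.3(b) is injective and preserves incomparability. It falsifies $\mathsf{ax}_{g_r}$ at $0$ when $Q_x$ is interpreted as $\{x\}$ and $P_x$ as $W\setminus{\downarrow}x$. Hence distinct subsets of $\{g_r\mid r\ge1\}$ give distinct logics. ∎

## 5 The logics captured by structural rules

In this section we work over the empty base. Its calculus $\mathsf{H.N}_\preccurlyeq$ consists of the first five rules of Sec. 4, and marks play no role.

**Definition 5.1.** A *schematic block* has a formula variable on its right and finitely many formula or set variables on its left. A *structural rule* is given by finite sets $\mathcal B,\mathcal B_1,\dots,\mathcal B_r$ of schematic blocks, with $r\ge0$. It must be analytic: every variable of each $\mathcal B_l$ occurs in $\mathcal B$. The rule applies to a component containing an instance of $\mathcal B$, and its $l$-th premiss adds the corresponding instance of $\mathcal B_l$ to that component.

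The *reading* of the rule is the formula $\bigwedge_l\bigvee\mathcal B_l\to\bigvee\mathcal B$, with its variables taken as distinct propositional variables. The rule is *sound for* a logic if its reading is a theorem of that logic.

**Theorem 5.2 (Characterisation).** Let $\mathsf L\supseteq\mathsf N_\preccurlyeq$ be closed under substitution, modus ponens and $\mathsf{cpr}$, and suppose $(\bot\preccurlyeq\top)\notin\mathsf L$. The following are equivalent:

1. $\mathsf L=\mathsf N_\preccurlyeq+X$ for some set $X$ of patterns.
2. For some set $R$ of structural rules sound for $\mathsf L$, the calculus $\mathsf{H.N}_\preccurlyeq+R$ derives $\Rightarrow A$ for every $A\in\mathsf L$.

Over the empty base all items are blocks, so $\mathsf{com}_g$ is a structural rule with reading $\mathsf{ax}_g$. Thus (1)⇒(2) follows from Theorem 4.6. For the converse, fix $R$ as in (2).

Readings are Boolean combinations of formulas $t\preccurlyeq u$, where $t$ and $u$ are disjunctions of variables. Such formulas can be evaluated in a finite lattice: assign elements to the variables, read disjunction as join, and let $t\preccurlyeq u$ mean $u\le t$. Let $\mathcal K$ be the class of finite lattices in which all readings of $R$ hold under all assignments. If a lattice embeds in a member of $\mathcal K$ by a map preserving $\vee$ and $0$, it belongs to $\mathcal K$.

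Let $\Phi$ be a maximal $\mathsf L$-consistent set and $\mathcal D$ a finite set of formulas. Preorder the disjunctions of members of $\mathcal D$ by putting $B\le A$ iff $(A\preccurlyeq B)\in\Phi$. By $\mathsf{cpr}$, $\mathsf{tr}$ and $\mathsf{or}$, the quotient $S(\Phi,\mathcal D)$ is a finite lattice, with least element $\bot$ and with disjunction as join. It belongs to $\mathcal K$, since $\Phi$ contains all instances of the readings.

Write $\mathrm{Up}(P)$ for the lattice of up-sets of a poset $P$. For a finite lattice $S$, let $P_S$ be the set of its meet-irreducible elements, that is, those $m$ with a unique upper cover $m^*$. We give $P_S$ the order *opposite* to that of $S$. Put $U_a=\{m\in P_S\mid a\not\le m\}$, where $\le$ is the order of $S$. Every element of $S$ is the meet of the meet-irreducibles above it. Hence $a\mapsto U_a$ embeds $S$ in $\mathrm{Up}(P_S)$, preserving $\vee$ and $0$.

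**Lemma 5.3.** If $S\in\mathcal K$, then $\mathrm{Up}(P_S)\in\mathcal K$.

*Proof.* Take a variable $p_m$ for each $m\in P_S$. For $U\in\mathrm{Up}(P_S)$ and $a\in S$, put
$$B_U=\bigvee_{m\in U}p_m,\qquad A_a=B_{U_a},\qquad D=\bigvee_{a\not\le b}(A_b\preccurlyeq A_a).$$
We first show that $\Rightarrow D$ is underivable. Call a component *safe* if it is of one of the following two kinds.

(i) Its formulas are Boolean combinations of the displayed disjuncts of $D$. When all these disjuncts are made false, the formulas in its antecedent are true and those in its succedent are false. Each of its blocks has the form $[A_{b_1},\dots,A_{b_j}\triangleleft A_a]$ with $a\not\le b_1\vee\dots\vee b_j$.

(ii) It contains neither blocks nor $\preccurlyeq$, and it is not a tautology.

The root $\Rightarrow D$ is safe, and a hypersequent of safe components is not initial. It suffices to show that whenever all components of a conclusion are safe, the same holds for some premiss.

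This is clear for the propositional rules and for $\preccurlyeq_R$. The rule $\preccurlyeq_L$ is never applicable, since no safe antecedent has a $\preccurlyeq$-formula as a member. The rule $\mathsf{jp}$ creates a component of kind (ii), because $U_a\not\subseteq U_{b_1}\cup\dots\cup U_{b_j}$.

Consider a rule of $R$. Each of its variables is instantiated by a formula $A_a$ or by a set of such formulas. Assign to the variable the join of the corresponding elements of $S$. Then all blocks of $\mathcal B$ are false in $S$. Since $S\in\mathcal K$, all blocks of some $\mathcal B_l$ are false in $S$, so the $l$-th premiss is safe. (If $\mathcal B$ is empty, then so is $\mathcal B_l$.)

Thus $D\notin\mathsf L$. Choose a maximal $\mathsf L$-consistent set $\Phi$ containing $\neg D$. We claim that for all $U,U'\in\mathrm{Up}(P_S)$,
$$(B_U\preccurlyeq B_{U'})\in\Phi\quad\text{iff}\quad U'\subseteq U.$$
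From right to left, use $\mathsf{cpr}$. Conversely, suppose $(B_U\preccurlyeq B_{U'})\in\Phi$ and $m\in U'\setminus U$. As $U$ is downward closed among the meet-irreducibles in the order of $S$, we have $U\subseteq U_m$. So $\Phi$ contains $A_m\preccurlyeq B_U$ and $B_{U'}\preccurlyeq p_m$, and hence $A_m\preccurlyeq A_m\vee p_m$. But $U_{m^*}=U_m\cup\{m\}$. Therefore $\Phi$ contains $A_m\preccurlyeq A_{m^*}$, which is a disjunct of $D$. This is a contradiction.

By the claim, $\mathrm{Up}(P_S)$ is isomorphic to $S(\Phi,\{B_U\mid U\in\mathrm{Up}(P_S)\})$, which is in $\mathcal K$. ∎

*Proof of Theorem 5.2, (2)⇒(1).* Let $\mathcal P$ be the class of finite posets $P$ with $\mathrm{Up}(P)\in\mathcal K$. It is closed under subposets and monotone images, since upward closure and preimage, respectively, embed the lattices of up-sets preserving $\cup$ and $\emptyset$. It contains the posets with at most one element, since $S(\Phi,\{\top\})$ has two elements when $\neg(\bot\preccurlyeq\top)\in\Phi$.

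Put $X=\{g_P\mid P\text{ is finite and }P\notin\mathcal P\}$. By Lemma 2.3(b), a finite poset satisfies $X$ iff it belongs to $\mathcal P$.

Let $w$ be a world of a finite $(\mathsf N_\preccurlyeq+X)$-model. Send each formula to the up-set of those $\alpha\in N(w)$ that meet it. This map turns disjunction into union, and $w\Vdash A\preccurlyeq B$ iff the image of $B$ is included in that of $A$. Since $\mathrm{Up}(N(w))\in\mathcal K$, all instances of the readings hold at $w$. So a refutation of the conclusion of a rule of $R$ in such a model refutes some premiss. By (2), every member of $\mathsf L$ is valid in these models. Theorem 4.6 gives $\mathsf L\subseteq\mathsf N_\preccurlyeq+X$.

For the other inclusion, let $g\in X$, and suppose that $\mathsf{ax}_g$, written with distinct variables, is not in $\mathsf L$. Then it fails in some $S=S(\Phi,\mathcal D)\in\mathcal K$, and hence in $\mathrm{Up}(P_S)$. Denote the falsifying up-sets by $P_i,Q_i$, and choose $x_i\in Q_i\setminus P_i$. By Lemma 5.3, $P_S$ satisfies $g$, so some edge $(i,j)$ has $x_i$ below or equal to $x_j$ in $P_S$. Then $x_i\notin P_j$, so $Q_i\not\subseteq P_i\cup P_j$. This contradicts the antecedent of $\mathsf{ax}_g$. ∎

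**Example 5.4.** Let $\mathsf L$ extend $\mathsf N_\preccurlyeq$ by the scheme
$$(A\vee B\preccurlyeq C)\vee(A\vee C\preccurlyeq B)\vee(B\vee C\preccurlyeq A).$$
Although this is a disjunction of blocks, no set $R$ as in Theorem 5.2(2) exists. Suppose one did. Consider the three-world frame in which each $N(w)$ consists of the three two-element sets. Its subsets, ordered by plausibility, form the five-element lattice $M_3$. Among any three elements of $M_3$, one lies below the join of the other two. So the frame validates $\mathsf L$, and $M_3\in\mathcal K$.

By Lemma 5.3, the three-element antichain is in $\mathcal P$. By the proof above, the frame in which each $N(w)$ consists of the three singletons then validates $\mathsf L$. But this frame falsifies the scheme.

## 6 Complexity

Fix $\mathsf L=\mathsf B+X$ with $X$ finite. Let $h\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of the finite posets satisfying $X$. Every finite poset maps monotonically onto a chain of the same size. So, by Lemma 2.3(a), all finite chains of size at most $h$ satisfy $X$, and $|N(w)|\le h$ in every $\mathsf L$-model when $h$ is finite. Let $c=1$ if $\mathsf B$ has $\mathsf C$, and $c=0$ otherwise. Define $u$ in the same way for $\mathsf U$.

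**Theorem 6.1 (Complexity).** For finite $X$, theoremhood in $\mathsf B+X$ is

1. coNP-complete, if $\mathsf B$ has $\mathsf A$ or $h\le c+u$;
2. PSpace-complete, if $\mathsf B$ does not have $\mathsf U$ and $h>c$;
3. ExpTime-complete, if $\mathsf B$ has $\mathsf U$ but not $\mathsf A$, and $h>c+1$.

For $X=\emptyset$ we have $h=\infty$, and the fifteen CPN logics fall into three groups of five.

By Theorem 4.6, it suffices to study satisfiability of a formula $A_0$ in tight $\mathsf L$-models. Let $F$ be the set of subformulas of $A_0$ and $\top$, and let $s=|F|$. A *type* is a set $t\subseteq F$ such that $\bot\notin t$ and, for each $A\to B\in F$, we have $A\to B\in t$ iff $A\notin t$ or $B\in t$. Since $X$ is fixed and finite, satisfaction of $X$ by a finite poset can be checked in polynomial time.

We use the following selection at a world $w$ of an $\mathsf L$-model. Form $\mathcal N_w\subseteq N(w)$ by choosing a counterexample to each $\preccurlyeq$-formula of $F$ that is false at $w$. If $N(w)\neq\emptyset$, add one more neighbourhood, which is $\{w\}$ under $\mathsf C$ and contains $w$ under $\mathsf T$. Let $Y_w$ consist of $w$ and, for each $\alpha\in\mathcal N_w$ and each $A\in F$ met by $\alpha$, one $A$-world in $\alpha$.

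Then $|\mathcal N_w|\le s$ and $|Y_w|\le s^2+1$. The family
$$\mathcal N'_w=\{\alpha\cap Y_w\mid\alpha\in\mathcal N_w\}$$
consists of non-empty sets and satisfies $X$, by Lemma 2.3(a). It satisfies at $w$ those of $\mathsf{N,T,W,C}$ that $\mathsf B$ has. It also gives the $\preccurlyeq$-formulas of $F$ the same values as $N(w)$ does.

**Proof of Theorem 6.1(1).** Hardness is inherited from classical logic, since the one-world model with $N(w)=\{\{w\}\}$ is always an $\mathsf L$-model. For membership, let $A_0$ hold at the root $w$ of a generated $\mathsf L$-model. We find a model of polynomial size.

If $\mathsf B$ has $\mathsf A$, restrict to $Y_w$ and give every world the family $\mathcal N'_w$. Condition $\mathsf T$ is preserved because every world of $Y_w$ other than $w$ was chosen in a member of $\mathcal N_w$. The other conditions are clearly preserved. In the original model, $\preccurlyeq$-formulas have the same value at all worlds. So, by induction, the formulas of $F$ keep their values.

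Now let $h\le c+u$. If $u=0$, then $N(w)=\{\{w\}\}$ and the model has one world. If $u=1$ and $c=0$, then $N$ is constantly $\{O\}$ or constantly empty. If $u=c=1$, then $N(v)=\{\{v\},O\}$ for all $v$. In the last two cases, restrict the model and its neighbourhoods to $w$ together with one witness in $O$ for each formula of $F$ met by $O$. This preserves the conditions and the values of the formulas in $F$. ∎

**Proof of Theorem 6.1(2).** The upper bound is a shallow model argument in the style of Schröder and Pattinson [15]. Let $F_d$ consist of the members of $F$ of $\preccurlyeq$-depth at most $d$. Call a type over $F_d$ *realised* if it is the set of members of $F_d$ true at some world of an $\mathsf L$-model. All types over $F_0$ are realised. For $d>0$, a type $t$ over $F_d$ is realised iff there are

- a set $Y$ of at most $s^2+1$ points, with a distinguished point $y_0$;
- a family $\mathcal N$ of at most $s$ non-empty subsets of $Y$, satisfying $X$ and, at $y_0$, the conditions of $\mathsf B$;
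- types $t_y$ over $F_{d-1}$, with $t_{y_0}=t\cap F_{d-1}$ and with $t_y$ realised for $y\ne y_0$,

such that, for each $A\preccurlyeq B\in F_d$, we have $A\preccurlyeq B\in t$ iff every member of $\mathcal N$ having a point with $B$ in its type has a point with $A$ in its type.

Necessity follows from the selection above. For sufficiency, take disjoint models realising $t_y$ at $y$ for each $y\neq y_0$. Add $y_0$, with $N(y_0)=\mathcal N$ and with the atoms of $t$. This is an $\mathsf L$-model, and induction on formulas shows that $y_0$ realises $t$. The data have polynomial size and the recursion has depth at most $s$. So exhaustive search runs in polynomial space.

For hardness, consider the formulas of basic modal logic that belong to $\mathsf L$ when $\Box$ is read as in Sec. 2. They form a normal modal logic. Every reflexive Kripke model $(W,R,V)$ gives an $\mathsf L$-model with $O(w)=R(w)$: take the neighbourhood $R(w)$, and also $\{w\}$ if $c=1$. This is a chain of size at most $c+1\le h$. So the modal logic lies between $\mathbf K$ and $\mathbf{KT}$. By Ladner's theorem [10], every normal modal logic between $\mathbf K$ and $\mathbf{S4}$ is PSpace-hard. ∎

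**Proof of Theorem 6.1(3).** *Upper bound.* We use type elimination, following Pratt [14]. The difficulty is that the neighbourhoods of each world must cover $O$, while $X$ may forbid adding $O$ itself as a neighbourhood.

Let $k\ge1$ bound the number of vertices of the patterns in $X$. If $\mathsf B$ has $\mathsf C$, first test all one-world models. Then run through all families $\Pi$ of subsets of $F$ of size at most $k$. Let $\mathcal T_\Pi$ be the set of types all of whose subsets of size at most $k$ belong to $\Pi$.

A *certificate* for a type $t$ over $\mathcal T\subseteq\mathcal T_\Pi$ consists of a poset $I$ that satisfies $X$ and has at most $s+1$ elements, and of sets $\Sigma_i\subseteq F\setminus\{\top\}$ for $i\in I$, with $\Sigma_j\subseteq\Sigma_i$ whenever $i\le j$. It must satisfy the following.

(a) For $A\preccurlyeq B\in F$: $A\preccurlyeq B\in t$ iff every $\Sigma_i$ containing $A$ contains $B$.

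(b) For every $i$ and every $A\in F\setminus\Sigma_i$, some type in $\mathcal T$ contains $A$ and is disjoint from $\Sigma_i$.

(c) Under $\mathsf N$, $I\ne\emptyset$. Under $\mathsf W$, $t$ is disjoint from every $\Sigma_i$. Under $\mathsf C$, $I$ has a least element $0$, and $\Sigma_0=F\setminus t$.

(d) Every type in $\mathcal T_\Pi$ is disjoint from some $\Sigma_i$, where $i\ne0$ under $\mathsf C$.

Having a certificate is monotone in $\mathcal T$. Starting from $\mathcal T_\Pi$, repeatedly delete types with no certificate over the current set, until a set $\mathcal T^*$ remains. Accept if some type $t_0$ containing $A_0$ has a certificate over $\mathcal T^*$, where $t_0\in\mathcal T^*$ is required under $\mathsf T$. Since $k$ is fixed, there are only exponentially many families $\Pi$, types and candidate certificates. So the procedure runs in exponential time.

Suppose the elimination accepts. Take $\mathcal T^*\cup\{t_0\}$ as the set of worlds, with $V(p)=\{t\mid p\in t\}$. Fix a certificate over $\mathcal T^*$ for each world $t$, and let $N(t)$ consist of the sets
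$$\alpha_i=\{t'\in\mathcal T^*\mid t'\cap\Sigma_i=\emptyset\},$$
except that $\alpha_0=\{t\}$ under $\mathsf C$. By (b) and (c), a formula of $F$ belongs to some member of $\alpha_i$ iff it is not in $\Sigma_i$. In particular, $\alpha_i\ne\emptyset$. By (a) and induction, $t\Vdash A$ iff $A\in t$, for all $A\in F$.

The map $i\mapsto\alpha_i$ is monotone, so $N(t)$ satisfies $X$. By (d), $O(t)=\mathcal T^*$. This gives $\mathsf U$, and also $\mathsf T$ when required. The other conditions follow from (c). Hence $A_0$ is satisfiable.

Conversely, let $A_0$ hold in a tight $\mathsf L$-model, which under $\mathsf C$ we may assume to have more than one world. Let $\mathcal T$ be the set of types of the worlds in $O$. Let $\Pi$ consist of their subsets of size at most $k$, so that $\mathcal T\subseteq\mathcal T_\Pi$. We show that the type of every world $w$ has a certificate over $\mathcal T$. By monotonicity, this gives $\mathcal T\subseteq\mathcal T^*$ and acceptance. If $O=\emptyset$, then $\Pi$ and $\mathcal T_\Pi$ are empty, and $I=\emptyset$ works. So assume $O\ne\emptyset$.

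We define a family $I$, ordered by inclusion, and a subfamily $\mathcal C$ of at most $k$ sets covering $O$. If $\mathcal N_w\cup\{O\}$ satisfies $X$, take it as $I$, with $\mathcal C=\{O\}$.

Otherwise, put $I=\mathcal N_w$. Choose $\alpha_1,\dots,\alpha_r\in\mathcal N_w\cup\{O\}$ violating some $g\in X$, and let $\mathcal C$ consist of those $\alpha_i$ that differ from $O$. No edge ends at a vertex carrying $O$. Suppose some $v\in O$ lay outside $\bigcup\mathcal C$. Then replacing each occurrence of $O$ by a member of $N(w)$ containing $v$ would give a violation of $g$ within $N(w)$. So $\mathcal C$ covers $O$.

Under $\mathsf C$, we may remove $\{w\}$ from $\mathcal C$, because $O\neq\{w\}$ and all members of $I$ contain $w$.

For $\alpha\in I$, let $\Sigma_\alpha$ be the set of formulas of $F$ missed by $\alpha$. Conditions (b) and (c) are immediate. Condition (a) holds because $I\supseteq\mathcal N_w$ and every member of $I$ is a union of members of $N(w)$.

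For (d), suppose that $t'\in\mathcal T_\Pi$ intersects $\Sigma_\alpha$ for every $\alpha\in\mathcal C$. Choose one formula from each intersection. These at most $k$ formulas form a member of $\Pi$, so they all hold at some $v\in O$. But $v$ lies in some $\alpha\in\mathcal C$, which misses one of them. This is a contradiction.

*Lower bound.* Chen and Lin [2] show that it is ExpTime-hard to decide whether a formula $\varphi$ of basic modal logic holds at every world of some Kripke model. By naming subformulas with fresh variables, we may assume that $\varphi$ has modal depth at most one. Write its modality as $\blacksquare$, and take fresh variables $d,e$. Obtain $\varphi^*$ by replacing each $\blacksquare A$ with
$$\big(e\to(d\preccurlyeq\neg e\wedge\neg A)\big)\wedge\big(\neg e\to(d\preccurlyeq e\wedge\neg A)\big).$$
In any neighbourhood model, put $wRv$ if $v$ lies in a neighbourhood of $w$ missing $d$, and $w$ and $v$ disagree on $e$. The displayed formula holds at $w$ iff $A$ holds at all $R$-successors of $w$.

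Let $A_0=\neg\Box d\wedge\Box(d\vee\varphi^*)$. If $A_0$ holds in a tight $\mathsf L$-model, the $\neg d$-worlds in $O$ form a non-empty $R$-closed Kripke model in which $\varphi$ holds everywhere.

Conversely, let $\varphi$ hold everywhere in $(K,R_0,V_0)$. Put $W=(K\times\{0,1\})\cup\{*\}$. Let $(x,i)R_1(y,1-i)$ iff $xR_0y$, with no other pairs in $R_1$. Copy $V_0$ to both layers. Make $e$ true exactly on $K\times\{1\}$, and $d$ true exactly at $*$. Let $N(w)$ consist of $\{w\}\cup R_1(w)$ and $W$, and also $\{w\}$ if $c=1$.

These families are chains of size at most $c+2\le h$, and we obtain an $\mathsf L$-model. On $K\times\{0,1\}$ the relation $R$ equals $R_1$. So $\varphi^*$ holds there, and $A_0$ is satisfied. ∎

## 7 Conclusions

Positive universal conditions on the inclusion of neighbourhoods can be combined freely with all the conditions of [4]. Each pattern contributes one axiom and one rule schema. The resulting logics are strongly complete and have finite models and cut-free calculi. For finitely many patterns, their complexity depends only on the base and on the number of neighbourhoods allowed. Over the minimal logic, and apart from the degenerate case $\bot\preccurlyeq\top$, sound analytic structural rules on blocks capture no other logics.

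Some questions remain. Our proof of cut admissibility is semantic. The optimal upper bounds come from separate algorithms and not from proof search in $\mathsf{H.L}$. Finally, Theorem 5.2 concerns the empty base only, and a version for the other bases would have to allow rules that act on several components.
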